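# The Trade-Off between Size and Sparsity of Integer Formulations for Binary Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many $t$-sparse inequalities, besides the box constraints, are needed to formulate a set $X\subseteq\{0,1\}^n$ of minimum sparsity at most $s$. For monotone sets, we determine the worst case up to an absolute constant factor for all $1\le s<t\le n$. In particular, $O\big(\binom{n}{\lfloor n/2\rfloor}/n\big)$ inequalities suffice for every monotone set, which matches a lower bound from the early 1980s. For arbitrary sets and $2s\le t\le n$, we determine the worst case up to a factor $O(\log^3 n)$. We also correct the formula of Hojny, Lüthen, and Pfetsch for the minimum sparsity, which holds for monotone sets but not in general.

## 1 Introduction

An *integer formulation* of $X\subseteq\{0,1\}^n$ is a system of linear inequalities whose integer solutions are exactly the points of $X$. An inequality is *$t$-sparse* if it involves at most $t$ variables. Let $\mu_t(X)$ be the least number of $t$-sparse inequalities that form an integer formulation of $X$ together with the box constraints $0\le x\le \mathbb 1$. The *minimum sparsity* $\sigma(X)$ is the least $t$ for which $\mu_t(X)$ is finite.

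The main theorem of Hojny, Lüthen, and Pfetsch [9, Theorem 8] expresses $\sigma(X)$ through the maximal faces of $[0,1]^n$ that miss $X$. Its construction spends one inequality on each such face, and the size of sparse formulations is left open there. We show in Section 2 that the formula needs a correction in general. It is valid for *monotone* sets, i.e., sets closed under replacing ones by zeros. These include all packing problems and, after complementing variables, all covering problems.

Our main result replaces the threshold $\sigma(X)$ by the whole worst-case trade-off between size and sparsity. Put

$$B(n,s)\coloneqq\max_{0\le i\le s}\binom ni,\qquad g(n,s,j)\coloneqq s+j\min\Big\{s,\ \log\frac{2n}{j}\Big\}.$$

Theorem 10 states that, for all $1\le s<t\le n$,

$$\max\{\mu_t(X): X\text{ monotone},\ \sigma(X)\le s\}=\Theta\left(\frac{B(n,s)}{g(n,s,t-s)}\right).$$

For $s\le n/2$, the worst case at $t=s$ is $\binom ns$. Thus, a single additional non-zero per row saves a factor of order $s$, and dense rows save a factor of order $n$.

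For arbitrary sets with $\sigma(X)\le s$ and $2s\le t\le n$, Theorem 14 gives $\mu_t(X)=O\big(\binom ns(\log t)^2/t\big)$. This is optimal in the worst case up to logarithmic factors, and the constant 2 in the assumption $t\geq 2s$ cannot be lowered.

Earlier work on size mostly concerns the dense case $t=n$, where $\mu_n$ is called the threshold number. Jeroslow [10] proved that its maximum is $2^{n-1}$, and Chvátal and Hammer [3] studied it for stable sets of graphs. Hammer et al. [8] and Zuev and Trishin [14] found monotone sets with $\mu_n(X)\ge\binom{n}{\lfloor n/2\rfloor}/n$. To our knowledge, neither a matching upper bound nor the dependence on $t$ was known. Other effects of sparsity were studied by Dey et al. [5] for the approximation of polytopes and by Basu et al. [1] for branch-and-bound trees.

**Assumptions** We always assume $\varnothing\ne X\subsetneq\{0,1\}^n$ and write $\overline X\coloneqq\{0,1\}^n\setminus X$. Subsets of $[n]=\{1,\dots,n\}$ are identified with their incidence vectors, and $P-u+b$ means $(P\setminus\{u\})\cup\{b\}$. An inequality is *valid* if it holds on $X$, and it *cuts off* the binary points that violate it. A *literal* is a function $x_i$ or $1-x_i$. For $v\in\{0,1\}$, we write $|x_i-v|$ for the literal that vanishes at $x_i=v$. The logarithm $\log$ has base 2, and all constants in $O$, $\Omega$, and $\Theta$ are absolute.

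## 2 Minimum Sparsity and Infeasible Faces

As in [9], a face of $[0,1]^n$ is *infeasible* if it contains no point of $X$, and $\operatorname{micb}(X)$ denotes the least dimension of an inclusion-wise maximal infeasible face. Theorem 8 of [9] asserts that $\sigma(X)=n-\operatorname{micb}(X)$.

Consider the face obtained by fixing $x_i=v_i$ for $i\in S$. We call $S$ its *fixed set*. Its binary points are exactly those cut off by the *face inequality* $\sum_{i\in S}|x_i-v_i|\ge1$.

If $X$ is monotone, the minimal members of $\overline X$ are called *circuits*. A valid inequality $a^\top x\le\beta$ that cuts off a circuit $C$ has $a_u>0$ for all $u\in C$, because $C-u\in X$.

The following formula is the standard relation between clause width and certificate complexity (see [2] for the latter notion), written for inequalities. We do not claim it as new.

**Proposition 1.** *For $\bar x\in\overline X$, let $c(\bar x)$ be the least codimension of an infeasible face containing $\bar x$. Then $\sigma(X)=\max_{\bar x\in\overline X}c(\bar x)$. If $X$ is monotone, this number is the largest size of a circuit and equals $n-\operatorname{micb}(X)$.*

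*Proof.* A valid inequality that cuts off $\bar x$ also cuts off every binary point that agrees with $\bar x$ on its support. Hence, $\sigma(X)\ge c(\bar x)$. Conversely, the box constraints and one face inequality of sparsity $c(\bar x)\geq 1$ for each $\bar x\in\overline X$ form an integer formulation.

If $X$ is monotone, a face is infeasible if and only if the set of coordinates it fixes to 1 contains a circuit. Thus, the maximal infeasible faces are $\{x: x_i=1,\ i\in C\}$ for the circuits $C$, and $c(C)=|C|$. □

In general, a maximal infeasible face may be covered by other infeasible faces, and then the formula of [9] can fail.

**Example 2.** Let $m\ge4$ and let $X$ be the set of binary $(y_1,\dots,y_m,z_1,\dots,z_{m-1})$ with

$$y_1\le z_1,\qquad z_{l-1}+y_l\le 1+z_l\quad(2\le l<m),\qquad z_{m-1}+y_m\le1 .$$

Then $\sigma(X)\le3$, and the face $y=\mathbb 1$ is infeasible. If the fixing of $y_i$ is dropped, we obtain a feasible point by setting $y_i=0$, and $z_l=1$ exactly for $l<i$. So this face is maximal, and $n-\operatorname{micb}(X)\ge m=(n+1)/2$.

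## 3 Lower Bounds on the Size of Sparse Formulations

Let $v_1,\dots,v_n$ span $\mathbb F_2^s$, and let $X_v$ consist of the sets $A\subseteq[n]$ for which $(v_i)_{i\in A}$ does not span $\mathbb F_2^s$. This set is monotone and its circuits are the bases, so $\sigma(X_v)=s$.

We show that a sparse valid inequality typically cuts off few bases. The six-set configuration in the next proof is a *daisy*. That binary bases contain no daisy is the observation behind the construction of Ellis, Ivan, and Leader [7].

A set $Y\subseteq P\times([n]\setminus P)$ is *nested* if its columns $\{u:(u,b)\in Y\}$ form a chain under inclusion.

**Lemma 3.** *Let $a^\top x\le\beta$ be an $(s+j)$-sparse inequality that is valid for $X_v$ and cuts off a basis. Then there are a basis $P$ and a nested set $Y$ with at most $j$ non-empty columns such that the bases cut off are exactly $P$ and the sets $P-u+b$, $(u,b)\in Y$.*

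*Proof.* Every basis that is cut off lies in $Q=\{i:a_i>0\}$, and $|Q|\le s+j$. List $Q$ as $q_1,q_2,\dots$ by non-increasing coefficients, and put $P=\{q_1,\dots,q_s\}$. Then $P$ is cut off. Note that every $s$-set that is cut off is a basis.

Suppose that a basis $A$ with $|A\setminus P|\ge2$ is cut off. Adding any two of $q_{s-1},q_s,q_{s+1},q_{s+2}$ to $\{q_1,\dots,q_{s-2}\}$ gives a set whose weight is at least that of $A$. So all six sets are bases. Modulo the span of $v_{q_1},\dots,v_{q_{s-2}}$, we obtain four pairwise independent vectors in $\mathbb F_2^2$, which is impossible.

Hence, we can take $Y=\{(u,b)\in P\times(Q\setminus P): a_b-a_u>\beta-\sum_{i\in P}a_i\}$, which is nested. □

**Proposition 4.** *For $1\le s\le n/2$ and $1\le j\le n-s$, there is a monotone set $X$ with $\sigma(X)=s$ and $\mu_{s+j}(X)=\Omega\big(\binom ns/g(n,s,j)\big)$.*

*Proof.* Choose $v_1,\dots,v_n\in\mathbb F_2^s$ independently and uniformly. A given $s$-set is a basis with probability $\prod_{i=1}^s(1-2^{-i})>1/4$. Put

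$$m\coloneqq2\log\Big(8n^2\binom nj7^{s+j}\Big).$$

Since $\binom nj\le(en/j)^j$ and $\log n\le j\log(2n/j)$, we have $m=O(s+j\log(2n/j))$. Call a basis $P$ *bad* if there is a nested $Y$ with at most $j$ non-empty columns and $|Y|\ge m$ such that $P-u+b$ is a basis for all $(u,b)\in Y$.

Condition on the vectors indexed by $P$, assuming that they form a basis. Then $P-u+b$ is a basis if and only if the $u$-coordinate of $v_b$ in this basis is 1. These coordinates are independent uniform bits, so a given $Y$ has the required property with probability $2^{-|Y|}$.

In a nested set, each row that meets a column is strictly longer than each row that misses it. Therefore, $Y$ is determined by a choice of $j$ columns containing it, together with its $s+j$ row and column sums. These sums add up to $2|Y|$. Consequently, $P$ is bad with probability at most

$$2^{-m/2}\sum_Y2^{-|Y|/2}\le2^{-m/2}\binom nj\Big(\sum_{c\ge0}2^{-c/4}\Big)^{s+j}\le 2^{-m/2}\binom nj7^{s+j}=\frac1{8n^2}.$$

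Let $N_1$ be the number of bases and $N_2$ the number of bad bases. By linearity of expectation, we can fix the vectors such that $N_1-n^2N_2\ge\binom ns/8$. In particular, they span $\mathbb F_2^s$.

At least $\binom ns/8$ bases are neither bad nor one exchange away from a bad basis. If a valid $(s+j)$-sparse inequality cuts off one of them, the basis $P$ of Lemma 3 is not bad. Such an inequality thus cuts off at most $1+\min\{sj,m\}=O(g(n,s,j))$ bases. So $X_v$ has the claimed property. □

## 4 The Trade-Off for Monotone Sets

We now construct formulations that match Proposition 4. We use the following theorem of Pikhurko [13, Theorem 1.1], with its constant 6.239 rounded up and the trivial case $k=0$ included.

> For a finite set $V$ and $0\le k<|V|$, there is a family of at most $\frac7{k+1}\binom{|V|}k$ subsets of size $k$ such that every $(k+1)$-subset of $V$ contains one of them.

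Apply this with $|V|-k-1$ in place of $k$ and take complements. We obtain a family $\mathcal C(V,k)$ of $(k+1)$-subsets such that every $k$-subset of $V$ lies in one of them and

$$|\mathcal C(V,k)|\le\frac7{k+1}\binom{|V|}k. \tag{1}$$

For the rest of this section, fix a partition $[n]=V_1\cup V_2$ with $|V_1|=n_1=\lceil n/2\rceil$ and $|V_2|=n_2=\lfloor n/2\rfloor$.

**Definition 5.** A *grid* is a triple $(P,I,J)$ with $I\subseteq P\subseteq[n]$ and $J\subseteq[n]\setminus P$. Its *members* are $P$ and the sets $P-u+b$ with $u\in I$ and $b\in J$. Its *grid inequality* is

$$2\sum_{u\in P\setminus I}(1-x_u)+\sum_{u\in I}(1-x_u)-\frac1n\sum_{b\in J}x_b\ge1 .$$

This inequality is $(|P|+|J|)$-sparse and cuts off exactly the supersets of the members. It is therefore valid if $X$ is monotone and all members lie in $\overline X$.

**Lemma 6.** *Let $X$ be monotone, $1\le r\le n/4$, $j\in[n]$, and $N=\binom nr$. Every family $H\subseteq\overline X$ of $r$-sets can be cut off by at most $\min\{7N/r,\ |H|/j+10N/n\}$ valid $(r+j)$-sparse inequalities.*

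*Proof.* If $T\in\mathcal C([n],r)$ contains some $T-b\in H$, then the sets of $H$ inside $T$ are the members of a grid $(T-b,I,\{b\})$. This gives the first bound.

By Pikhurko's theorem, there are at most $\frac7r\binom n{r-1}\le10N/n$ sets $U$ of size $r-1$ such that every set of $H$ contains one of them. Assign each set of $H$ to such a $U$. Any $l\le j$ sets $U+b_1,\dots,U+b_l$ are the members of the grid $(U+b_1,\{b_1\},\{b_2,\dots,b_l\})$. Splitting the sets assigned to each $U$ into groups of size $j$ and at most one smaller group gives the second bound. □

To do better, we need grids that are large in both directions. We obtain them by grouping columns according to their pattern on a short window of rows, as in Lupanov's covering of Boolean matrices [11]. The additional difficulty is that $P$ itself must be infeasible.

**Lemma 7.** *Under the assumptions of Lemma 6, the family $H$ can be cut off by $O(N/g(n,r,j))$ valid $(r+j)$-sparse inequalities.*

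*Proof.* Put $p=\min\{r,\lceil\frac12\log(2n/j)\rceil\}$. Then $g(n,r,j)\le r+2jp$ and

$$p\,2^p\le4^p\le8n/j. \tag{2}$$

By the first bound of Lemma 6, it suffices to cut off $H$ with $O(N/(jp))$ inequalities. By the second bound and (2), we may leave out $O(N/p)$ sets of $H$. This settles the case $r<4$, so let $r\ge4$.

A *pair* $(U,T)$ consists of $T\in\mathcal C(V_2,k)$ and $U\subseteq V_1$ with $|U|=r-k$, where $r/4\le k\le3r/4$. By (1) and Vandermonde's identity, there are at most $28N/r$ pairs.

For a uniformly random $r$-set $A$, the mean of $|A\cap V_2|$ is within $1/8$ of $r/2$, and its variance is at most $r/4$. By Chebyshev's inequality, all but $O(N/r)$ of the $r$-sets therefore have the form $U\cup(T-u)$ for a pair $(U,T)$ and some $u\in T$. We leave out the exceptions. Since $|T|\le r$, we can fix a partition of each $T$ into at most $2r/p$ *windows* of size at most $p$.

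Now relabel the coordinates of $X$ and $H$ by a uniformly random permutation, keeping the pairs fixed. Independently, *mark* each subset of $V_1$ with probability $\rho=p/r$. A *leader* of a pair $(U,T)$ is an element $b\in U$ such that $U-b$ is marked and $(U-b)\cup T\in H$.

*Pairs with a leader.* Fix one leader $b$ for each such pair. To the pair and each window $W$ of $T$, assign the *key* $(P,I)$, where

$$P=(U-b)\cup T,\qquad I=\{u\in W:U\cup(T-u)\in H\}.$$

If $J$ consists of leaders that occur with the same key $(P,I)$, then all members of the grid $(P,I,J)$ lie in $H$. For each key, split its leaders into groups of size $j$ and at most one smaller group. The resulting grid inequalities cut off every set $U\cup(T-u)\in H$ whose pair has a leader. There are at most $56N/p$ combinations of a pair and a window. So the number of inequalities is at most $56N/(jp)$ plus the number of distinct keys.

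For $1\le i\le r$, we have $\binom{n_1}{i-1}\le\frac{4r}n\binom{n_1}i$. Hence, at most $112N/n$ sets have the form $(U-b)\cup T$. Each of them can occur in a key only if $U-b$ is marked, and then it occurs in at most $(2r/p)2^p$ keys. The expected number of keys is thus at most $224\cdot2^pN/n$, which is $O(N/(jp))$ by (2).

*Pairs without a leader.* Fix a pair, and put $E=U\cup T$ and $D=\{v\in E:E-v\in H\}$. Condition on the preimage of $E$ under the permutation. This determines $\delta=|D|$, and $D$ is then a uniformly random $\delta$-subset of $E$.

Let $w_v=1-\rho$ for $v\in U$ and $w_v=1$ for $v\in T$. Maclaurin's inequality and $|U|\ge(r+1)/5$ show that the pair has no leader with probability

$$\mathbb E\prod_{v\in D}w_v\le\Big(1-\frac{\rho|U|}{r+1}\Big)^{\delta}\le e^{-\rho\delta/5}.$$

In that event, we leave out the $\delta$ sets of $H$ inside $E$. Since $\delta e^{-\rho\delta/5}\le5/\rho$, the expected number of sets left out over all pairs is at most $(28N/r)(5/\rho)=140N/p$.

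By Markov's inequality, there is an outcome in which both the number of keys and the number of sets left out are at most three times these bounds. This proves the lemma. □

If $s$ is close to $n/2$ or larger, treating each circuit size separately is too expensive. The next lemma lets one inequality handle many sizes. Part (i) is the familiar representation of a decision list by a threshold function. Part (ii) combines this representation with the star inequalities of Jeroslow [10].

**Lemma 8.** *Let $z_1,\dots,z_L$ and $d=(d_a)_{a\in A}$ be literals, and let $\ell_a\in\{0,\dots,L\}\cup\{\infty\}$ for $a\in A$. For binary $x$, let $h$ be the largest $\ell\in\{0,\dots,L\}$ with $z_1=\dots=z_\ell=0$. Each of the following conditions describes the points cut off by a single inequality in the variables of these literals.*

*(i) There is $a\in A$ with $d_a=1$ and $h\ge\ell_a$.*

*(ii) Either $d=0$ and $h\ge\ell_0$, or $d$ is a unit vector $e_a$ and $h\ge\ell_a$. Here, $\ell_0\in\{0,\dots,L\}$ is any number with $\ell_0\le\ell_a$ for all $a\in A$.*

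*Proof.* We read powers with exponent $-\infty$ as 0. For (i), put $M=2|A|+2$ and take

$$2\sum_{a\in A}M^{-\ell_a}d_a\le\sum_{i=1}^LM^{1-i}z_i .$$

The right-hand side is 0 if $h=L$ and lies in $[M^{-h},2M^{-h})$ otherwise. If (i) holds, the left-hand side is at least $2M^{-h}$. If (i) fails, the left-hand side is 0 for $h=L$ and at most $2|A|M^{-h-1}\le M^{-h}$ otherwise.

For (ii), take

$$3\sum_{i\le\ell_0}z_i+\sum_{i>\ell_0}2^{-i}z_i+\sum_{a\in A}(3-2^{-\ell_a})d_a\ge3 .$$

This holds whenever $h<\ell_0$ or two of the $d_a$ equal 1. So let $h\ge\ell_0$. Then the middle sum is less than $2^{-h}$, and it is at least $2^{-h-1}$ if $h<L$. Hence, the inequality is violated for $d=0$. For $d=e_a$, it is violated if and only if the middle sum is less than $2^{-\ell_a}$, i.e., if and only if $h\ge\ell_a$. □

**Lemma 9.** *If $X$ is monotone, $\sigma(X)\le s$, and $n/4\le s<n$, then $\mu_{s+1}(X)=O(B(n,s)/n)$.*

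*Proof.* We may assume that $n$ is large. By the symmetric chain decomposition [4], the subsets of $V_1$ of size at most $q$ can be covered by $B(n_1,q)$ chains. So there are $B(n_1,q)$ orderings of $V_1$ such that each of these subsets is an initial segment of one of them.

Consider $0\le k\le\min\{s,n_2-1\}$, a set $T\in\mathcal C(V_2,k)$, and one of the orderings $w_1,w_2,\dots$ for $q=s-k$. Put $L=\min\{q,n_1\}$ and $W_\ell=\{w_1,\dots,w_\ell\}$. Let $\ell_0$ be the least $\ell\le L$ with $W_\ell\cup T\in\overline X$. For $a\in T$, let $\ell_a$ be the least $\ell\le L$ with $W_\ell\cup(T-a)\in\overline X$. The value is $\infty$ if no such $\ell$ exists. Monotonicity gives $\ell_0\le\ell_a$.

If $\ell_0$ is finite, we take the inequality of Lemma 8(ii) with $z_i=1-x_{w_i}$ and $d_a=1-x_a$. It involves at most $L+k+1\le s+1$ variables. It is valid, since every point that it cuts off contains a member of $\overline X$.

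Every circuit $C$ is cut off by one of these inequalities. Indeed, put $k=\min\{|C\cap V_2|,n_2-1\}$. Then $C\cap V_2$ equals $T$ or $T-a$ for some $T\in\mathcal C(V_2,k)$. Moreover, $|C\cap V_1|\le s-k$, so $C\cap V_1=W_\ell$ for one of the orderings and some $\ell\le L$. The inequalities also cut off all supersets of circuits, so they yield an integer formulation.

By (1), their number is at most

$$\sum_k\frac7{k+1}\binom{n_2}kB(n_1,s-k)\le\frac7{n_2+1}\sum_{i=0}^{s+1}\binom{n_2+1}iB(n_1,s+1-i). \tag{3}$$

To estimate the last sum, put $c=\lfloor n_1/2\rfloor$, $i_0=s+1-c$, and $i_1=\min\{i_0,\lfloor(n_2+1)/2\rfloor\}$. The terms with $i\ge i_0$ add up to at most $\binom{n+1}{s+1}$. The remaining terms add up to at most $2\binom{n_1}c\sum_{i\le i_1}\binom{n_2+1}i$.

Let $\kappa=\lceil\sqrt{n_1}\rceil$. In rows $n_1$ and $n_2+1$ of Pascal's triangle, moving $\kappa$ steps away from the center changes the entry by a factor $e^{-2}+o(1)$. By log-concavity, for large $n$,

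$$\binom{n_2+1}{i-\kappa}\le\frac12\binom{n_2+1}i\quad(i\le i_1),\qquad\binom{n_1}{c+l}\ge\frac18\binom{n_1}c\quad(0\le l<\kappa).$$

The remaining terms thus contribute at most

$$32\sum_{l=0}^{\kappa-1}\binom{n_2+1}{i_1-l}\binom{n_1}{c+l}\le32\binom{n+1}{i_1+c}.$$

Since $i_1+c\le s+1$, the bound (3) is $O(B(n+1,s+1)/n)$. Finally, $s\ge n/4$ implies $B(n+1,s+1)\le4B(n,s)$. □

We can now prove the main result.

**Theorem 10.** *For all integers $1\le s<t\le n$ and $j=t-s$,*

$$\max\{\mu_t(X):X\subseteq\{0,1\}^n\text{ monotone},\ \sigma(X)\le s\}=\Theta\left(\frac{B(n,s)}{s+j\min\{s,\log(2n/j)\}}\right).$$

*Proof.* Note that $s\le g(n,s,j)\le3n$. For $s\le n/2$, the lower bound is Proposition 4. For $s>n/2$, we apply that proposition with $\lfloor n/2\rfloor$ and $t-\lfloor n/2\rfloor$ in place of $s$ and $j$. This gives the required bound $\Omega(B(n,s)/n)$.

For $s\ge n/4$, the upper bound follows from Lemma 9. For $s<n/4$, we apply Lemma 7 to the circuits of each size $r\in[s]$. Grid inequalities also cut off supersets, so this yields an integer formulation. We have $\binom nr\le3^{r-s}\binom ns$ and $g(n,r,j)\ge\frac rs\,g(n,s,j)$. Up to a constant factor, the number of inequalities is therefore at most

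$$\frac{\binom ns}{g(n,s,j)}\sum_{r=1}^s\frac sr\,3^{r-s}.$$

The sum is bounded, because $s/r\le1+s-r$. □

If a monotone set has $\sigma(X)=n$, its only circuit is $[n]$. Hence, the case $s=n-1$ determines the order of the largest threshold number of a monotone set.

**Corollary 11.** *The maximum of $\mu_n(X)$ over all monotone sets $X\subseteq\{0,1\}^n$ is $\Theta\big(\binom n{\lfloor n/2\rfloor}/n\big)$.*

**Remark 12.** Theorem 10 also bounds the size of sparsest formulations. Let $X$ be monotone with $\sigma(X)=s\ge2$, and let $\gamma$ be the number of its circuits of size $s$. Then

$$\gamma\le\mu_s(X)\le\gamma+O(B(n,s-1)/s).$$

Indeed, a valid $s$-sparse inequality cuts off at most one circuit of size $s$, and Theorem 10 with $j=1$ handles the set defined by the smaller circuits. For $s\le n/2$, the largest possible value of $\mu_s(X)$ is exactly $\binom ns$. This is an upper bound since the circuits form an antichain, and it is attained by $\{x:\mathbb 1^\top x\le s-1\}$.

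## 5 Sparse Formulations of General Binary Sets

Without monotonicity, infeasible faces may fix the same variable to different values, and grids are no longer available. We overcome this by fixing about $s$ further variables at random. The random orderings below are inspired by Ellis's proof [6] of Meshulam's bound via the Bollobás set-pair inequality.

**Lemma 13.** *Let $s\ge1$, and let $Z,J\subseteq[n]$ be disjoint with $|Z|=2s$.*

*(i) The infeasible faces of codimension $s$ whose fixed set lies in $Z$ can be cut off by $O\big(\binom{2s}s\log(2s)/s\big)$ valid inequalities supported in $Z$.*

*(ii) The infeasible faces of codimension $s$ that fix $s-1$ coordinates in $Z$ and one in $J$ can be cut off by $O\big(\binom{2s}{s-1}\log(2s+|J|)\big)$ valid inequalities supported in $Z\cup J$.*

*Here, cutting off a face means that each of its binary points violates one of the inequalities.*

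*Proof.* We split the binary points of the given faces into *cells*. In (i), a cell is a subface with fixed set $Z$. In (ii), it is a subface with fixed set $Z+b$ for some $b\in J$.

Suppose that there are $K$ cells and that a random valid inequality cuts off each cell with probability at least $\pi$. Then $\lceil\pi^{-1}\ln(1+K\pi)\rceil$ independent samples miss at most $1/\pi$ cells in expectation. We add the face inequalities of the missed cells. In total,

$$O\big(\pi^{-1}\log(2+K\pi)\big) \tag{4}$$

inequalities suffice.

Choose an ordering $i_1,\dots,i_{2s}$ of $Z$ and a vector $y\in\{0,1\}^Z$ independently and uniformly. Put $\lambda_l=|x_{i_l}-y_{i_l}|$. Fix a cell inside a given face $F$ with fixed set $S$. On this cell, the values $\lambda_1,\dots,\lambda_{2s}$ are uniform bits, independent of each other and of the ordering. Let $q$ be the last position of an element of $S\cap Z$, with $q=0$ if there is none.

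For (i), put $d_a=\lambda_a$ and $z_a=\lambda_{s+a}$ for $a\in[s]$. Let $\ell_0$ be the least $\ell$ for which the face $\{d=0,\ z_1=\dots=z_\ell=0\}$ is infeasible. If there is none, we take a trivial inequality. Otherwise, let $\ell_a$ be the least $\ell\ge\ell_0$ for which $\{d=e_a,\ z_1=\dots=z_\ell=0\}$ is infeasible, or $\infty$ if there is none. Lemma 8(ii) then yields a valid inequality.

Suppose that, on the cell, exactly one of $\lambda_1,\dots,\lambda_q$ equals 1, say $\lambda_a$, where $a\le s$ and $i_a\notin S$. Then $q>s$, and for $\ell=q-s$ both faces above lie in $F$. So the cell is cut off. Summing over $a$ and $q$, this event has probability

$$\pi=\frac{s}{\binom{2s}s}\sum_{q=s+1}^{2s}\binom{q-2}{s-1}2^{-q}=\frac s{4\binom{2s}s}.$$

Here we used that the sum is half the probability of at least $s$ heads in $2s-1$ fair coin tosses. Since $K\le4^s\le(2s+1)\binom{2s}s$, the claim follows from (4).

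For (ii), put $z_l=\lambda_l$ for $l\in[2s]$, and let $d_a$ range over the $2|J|$ literals on $J$. Let $\ell_a$ be the least $\ell$ for which $\{d_a=1,\ z_1=\dots=z_\ell=0\}$ is infeasible, or $\infty$ if there is none. Lemma 8(i) yields a valid inequality, which cuts off the cell whenever $\lambda_1=\dots=\lambda_q=0$ on it.

For $s=1$, this always happens. For $s\ge2$, it has probability

$$\binom{2s}{s-1}^{-1}\sum_{q=s-1}^{2s}\binom{q-1}{s-2}2^{-q},$$

and the sum is the probability of at least $s-1$ heads in $2s$ tosses. So we can take $\pi=\frac12\binom{2s}{s-1}^{-1}$. Since $K\le2|J|4^s$, we have $K\pi=O(s|J|)$, and (4) completes the proof. □

We combine this with a theorem of Meshulam [12], see also [6, Theorem 4]. It states that a family of $k$-dimensional faces of $[0,1]^n$, each having a vertex that lies in no other face of the family, has at most $2^n\binom nk/\sum_{i\le k}\binom ni$ members.

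**Theorem 14.** *Let $2\le 2s\le t\le n$. Every $X\subseteq\{0,1\}^n$ with $\sigma(X)\le s$ satisfies*

$$\mu_t(X)=O\left(\binom ns\frac{(\log t)^2}t\right),$$

*and some such $X$ satisfies $\mu_t(X)=\Omega\big(\binom ns/(t\log n)\big)$.*

*Proof.* The lower bound follows from Proposition 4, since $g(n,s,t-s)\le t\log(2n)$.

For the upper bound, put $N=\binom ns$. By Proposition 1, the infeasible faces of codimension exactly $s$ cover $\overline X$. Let $\mathcal F$ be an inclusion-wise minimal subfamily that covers $\overline X$. Meshulam's theorem with $k=n-s\ge n/2$ gives $|\mathcal F|\le2N$.

If $t<3s$, we use Lemma 13(i), which handles $D=\binom{2s}s$ fixed sets. If $t\ge3s$, we use Lemma 13(ii) with $|J|=t-2s\ge t/3$, which handles $D=\binom{2s}{s-1}|J|$ fixed sets. In both cases, one application costs $O(D\log t/t)$ valid $t$-sparse inequalities.

For uniformly random $Z$ and $J$, a given face of $\mathcal F$ is handled with probability $D/N$. After $\lceil(N/D)\ln t\rceil$ independent applications, at most $2N/t$ faces of $\mathcal F$ remain in expectation. Adding their face inequalities gives a formulation of the claimed size. □

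The next result shows that the assumption $t\ge2s$ cannot be weakened to $t\ge(2-\varepsilon)s$. It also shows that Theorem 10 does not extend to arbitrary sets.

**Proposition 15.** *Let $0<\varepsilon<1$, let $s$ be sufficiently large in terms of $\varepsilon$, and let $n=2s$. There is a set $X\subseteq\{0,1\}^n$ with $\sigma(X)\le s$ such that $\mu_t(X)=\Omega\big(\varepsilon\binom ns/\sqrt n\big)$ for all $t\le(2-\varepsilon)s$.*

*Proof.* Put $r=\lceil\sqrt s\rceil$ and $p=s-r$. Let $Y$ contain each $(p+1)$-set independently with probability $\rho=r/(4n)$. Let $W$ be the family of $p$-sets with at most $r$ supersets in $Y$, and define

$$X=\big(\{A:|A|\le p\}\setminus W\big)\cup Y .$$

By Markov's inequality, each $p$-set lies in $W$ with probability at least $3/4$. Hence, with probability at least $1/2$, we have $|W|\ge\frac12\binom np=\Omega\big(\binom ns\big)$.

Every $A\in\overline X$ lies in an infeasible face of codimension at most $s$:

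- If $|A|\ge p+2$, fix $p+2$ of its ones.
- If $|A|=p+1$, fix all of its ones.
- If $A\in W$, fix its ones and the at most $r$ zeros $b$ with $A+b\in Y$.

Thus, $\sigma(X)\le s$.

Consider a valid $t$-sparse inequality and a set $K$ of $\lceil\varepsilon s\rceil$ coordinates outside its support. Let $\mathcal A$ be the family of $p$-sets that it cuts off. Every $A\in\mathcal A$ is disjoint from $K$, since all $(p-1)$-sets are feasible. For $b\in K$, the set $A+b$ is cut off as well, so $A+b\notin Y$.

Moreover, $\mathcal A$ is connected in the graph in which two $p$-sets are adjacent if they differ by one exchange. Indeed, each member can be turned into a fixed $p$-set of maximum weight by exchanges that do not decrease the weight.

This graph has maximum degree at most $n^2$. By traversing spanning trees, we see that it has at most $2^nn^{4m}$ connected vertex sets of size $m$. For such a family of sets disjoint from $K$, the $m|K|$ sets $A+b$ with $b\in K$ are distinct. Taking a union bound over the family and $K$, the probability that some valid inequality of sparsity at most $(2-\varepsilon)s$ cuts off $m$ or more $p$-sets is at most

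$$4^nn^{4m}e^{-\rho m|K|}\le4^nn^{4m}e^{-\varepsilon rm/8}\le4^ne^{-\varepsilon rm/16},$$

where the last step uses that $s$ is large. For $m=\lceil32n/(\varepsilon r)\rceil=O(\sqrt n/\varepsilon)$, this is less than $1/2$. So there is an outcome with $\mu_t(X)\ge|W|/m=\Omega\big(\varepsilon\binom ns/\sqrt n\big)$. □

## 6 Conclusion and Outlook

For monotone sets of minimum sparsity at most $s$, we determined the worst-case size of $t$-sparse formulations up to an absolute constant for every $t>s$. For arbitrary sets, we determined it up to a factor $O(\log^3n)$ when $t\ge2s$, and we showed that the two classes behave differently below this threshold.

It remains open to close the logarithmic gap in Theorem 14 and to find the trade-off for arbitrary sets when $s<t<2s$. Furthermore, the inequalities of Lemma 8 have polynomial encoding length, but their coefficients are exponentially large after scaling to integers. It would be interesting to know whether Corollary 11 still holds with polynomially bounded coefficients.
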